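\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem*{Scott}{Scott's theorem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{OP}{Problem}
\newtheorem{que}{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Rigidity and Flexibility of Fiber Chaos for Volume-preserving Linear Inclusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

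\begin{abstract}
A switching law of the linear inclusion $x_n\in\{S_kx_{n-1}\}_{1\le k\le K}$ in $\R^d$ is fiber-chaotic if all its nonzero trajectories satisfy $\liminf\|x_n\|=0$ and $\limsup\|x_n\|=\infty$. We study this property when $|\det S_k|=1$ for every $k$. An irreducible planar system of this kind has a fiber-chaotic law exactly when the closure of its products contains $\SL_2(\R)$ or is a cocompact lattice. The same classification holds in every dimension $d$ for laws that scramble all $d$-tuples of initial states. For fiber chaos itself, we show that it fails in every dimension $d\ge3$. We construct a Zariski-dense projective Anosov surface subgroup of $\SL_d(\R)$ for which the orbit of every vector, and of every covector, has the origin in its closure. This group is discrete and has infinite covolume, and each of its nontrivial elements has a simple dominant eigenvalue. Nevertheless its generators and their inverses form a generically fiber-chaotic system, and they continue to do so under small deformations of the representation.
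\end{abstract}

\begin{keyword}
Linear inclusion system\sep fiber chaos\sep cocompact lattice\sep Anosov representation\sep surface group.

\medskip
\MSC[2020] 93C30\sep 22E40\sep 37B05\sep 37D30
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

The orbits of one linear map of $\R^d$ are simple, but switching among several linear maps can produce very irregular motion. Motivated by examples such as that of Chase, Serrano and Ramadge~\cite{CSR}, Shorten \textit{et al.}~\cite{SWMWK} asked how to tell from its linear subsystems whether a switched system can be chaotic.

Dai, Huang, Huang and Xiao~\cite{DHHX} made this question precise by introducing fiber chaos, a linear form of the chaos of Li and Yorke~\cite{LY}. They proposed two mechanisms for it. In the first, one product of the matrices contracts all vectors and another expands all vectors. The second is planar and relies on an irrational rotation. They also asked two questions: does fiber chaos pass to the inverse system, and does it follow from chaos of each initial state under a law of its own?

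The first mechanism is unavailable when the subsystems preserve volume. Different initial states must then be brought near the origin at different times. This leads to the following case of the question of Shorten \textit{et al.}

\begin{OP}
Which volume-preserving linear inclusion systems are chaotic? Must the products of such a system fill out the whole group of volume-preserving matrices, at least up to a bounded error?
\end{OP}

We solve this problem in the plane, where the second question has a positive answer. We also solve it in every dimension $d$ for chaos of $d$-tuples. Our principal result, Theorem~\ref{thm1.5}, shows that for fiber chaos itself the answer is negative in every dimension $d\ge3$, even for systems that preserve no further algebraic structure.

\subsection{Basic mathematical concepts}\label{sec1.1}

Let $S_1,\dotsc,S_K$ be nonsingular real $d\times d$ matrices, where $d\ge2$, and consider the system
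\begin{equation}\label{eq1.1}
x_n\in\{S_kx_{n-1}\}_{1\le k\le K},\qquad x_0\in\R^d,\ n\ge1.
\end{equation}
A \textit{switching law} is a point $\sigma$ of the compact product space $\varSigma^+=\{1,\dotsc,K\}^{\mathbb N}$. Its trajectories are $A_n(\sigma)x_0$, where $A_n(\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}$. Norms without subscripts are Euclidean norms and the associated operator norms.

The system is \textit{volume-preserving} if all the $S_k$ lie in
\[
G=\{g\in\R^{d\times d}\colon|\det g|=1\}.
\]
It is \textit{irreducible} if the $S_k$ have no common invariant subspace other than $\{0\}$ and $\R^d$. Its \textit{inverse} and \textit{transposed} systems are formed by the $S_k^{-1}$ and by the $S_k^{\TT}$, respectively.

The next definition combines that of~\cite{DHHX} with Xiong's notion of a scrambled tuple~\cite{Xiong}.

\begin{defn}\label{def1.1}
A law $\sigma$ \textit{scrambles} distinct states $u_1,\dotsc,u_m\in\R^d$, where $m\ge2$, if
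\[
\liminf_{n\to\infty}\max_{i<j}\|A_n(\sigma)(u_i-u_j)\|=0
\quad\textrm{and}\quad
\limsup_{n\to\infty}\min_{i<j}\|A_n(\sigma)(u_i-u_j)\|=\infty.
\]
It is \textit{$m$-fiber-chaotic} if it scrambles every $m$ distinct states. System~\eqref{eq1.1} is \textit{generically $m$-fiber-chaotic} if such laws form a residual subset of $\varSigma^+$. It is \textit{pointwise $m$-fiber-chaotic} if every $m$ distinct states are scrambled by some law, which may depend on them.
\end{defn}

For $m=2$ these are the notions of~\cite{DHHX}, and we omit the prefix.

Let $\M$ be the set of all finite products of the $S_k$, including the identity. Let $\varGamma$ be the closure in $G$ of
\[
\{|\det A|^{-1/d}A\colon A\in\M\}.
\]
In general $\varGamma$ is only a semigroup. A closed subgroup $H$ of $G$ is \textit{cocompact} if $G=CH$ for some compact set $C$. A discrete cocompact subgroup is a \textit{cocompact lattice}.

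Finally, let $\varPi$ be the fundamental group of a closed orientable hyperbolic surface, with a word length $|\cdot|$. A representation $\rho\colon\varPi\to\SL_d(\R)$ is \textit{projective Anosov} if, for some $c,c'>0$, the two largest singular values satisfy
\begin{equation}\label{eq1.2}
s_1(\rho(\gamma))/s_2(\rho(\gamma))\ge c\,e^{c'|\gamma|}\qquad\forall\gamma\in\varPi.
\end{equation}
This is an open condition on $\rho$~\cite{Lab,GW}; see~\cite{KLP,BPS} for its formulation by singular values. It implies that $\rho$ is faithful with discrete image. Applying it to powers shows that, for $\gamma\ne1$, one simple eigenvalue of $\rho(\gamma)$ is larger in modulus than all the others.

\subsection{Main statements}\label{sec1.2}

Chaos of $d$-tuples, and in particular all planar fiber chaos, has only two possible sources.

\begin{theorem}\label{thm1.2}
If System~\eqref{eq1.1} is pointwise $d$-fiber-chaotic, then either $\|A\|<1$ for some $A\in\M$, or $\varGamma$ is a cocompact subgroup of $G$.
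\end{theorem}

When volume is preserved, this gives a classification.

\begin{theorem}\label{thm1.3}
For a volume-preserving System~\eqref{eq1.1}, the following are equivalent.
\begin{enumerate}
\item[$(1)$] It is generically $d$-fiber-chaotic.
\item[$(2)$] It has a $d$-fiber-chaotic law.
\item[$(3)$] It is pointwise $d$-fiber-chaotic.
\item[$(4)$] For every linear hyperplane $P$ there is $A\in\M$ with $\|A|_P\|<1$.
\item[$(5)$] $\varGamma$ is a cocompact subgroup of $G$.
\end{enumerate}
If the system is also irreducible, they hold exactly when $\varGamma$ contains $\SL_d(\R)$ or is a cocompact lattice.
\end{theorem}

\begin{cor}\label{cor1.4}
Among volume-preserving systems, the properties in Theorem~\ref{thm1.3} are open and pass to the inverse system. In particular, Questions~1 and~2 of~\cite{DHHX} have positive answers for area-preserving planar systems.
\end{cor}

One might expect the same classification for ordinary fiber chaos, at least when the products are Zariski dense. This is false as soon as $d\ge3$.

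\begin{theorem}\label{thm1.5}
For every $d\ge3$ there are a closed orientable hyperbolic surface, with fundamental group $\varPi$, and a projective Anosov representation $\rho\colon\varPi\to\SL_d(\R)$ with Zariski-dense image such that
\begin{equation}\label{eq1.3}
\inf_{\gamma\in\varPi}\|\rho(\gamma)x\|=\inf_{\gamma\in\varPi}\|\rho(\gamma)^{\TT}x\|=0\qquad\forall x\in\R^d.
\end{equation}
Every representation sufficiently close to $\rho$ is also projective Anosov and satisfies~\eqref{eq1.3}. For each of these representations, the image of any finite symmetric generating set of $\varPi$ forms a generically fiber-chaotic system, whose transposed system is generically fiber-chaotic too.
\end{theorem}

These groups have infinite covolume. Indeed $\varPi$ has infinite abelianization, which property~(T) forbids for lattices of $\SL_d(\R)$ when $d\ge3$~\cite{Kaz}. For $d=3$, every product other than the identity has three real eigenvalues of distinct moduli. The chaos therefore comes neither from a contracting product, nor from a rotation, nor from a lattice of $G$.

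\begin{remark}\label{rem1.6}
By theorems of Hedlund~\cite{Hed} and Greenberg~\cite{Gre}, every nonzero orbit of a cocompact lattice of $\SL_d(\R)$ is dense in $\R^d$. Bochi and Rams~\cite{BR} showed that the tuples in $\SL_2(\R)$ that can contract every vector form an open set, whose union with the uniformly hyperbolic tuples is dense. Theorem~\ref{thm1.3} identifies this open set. Related structure theorems for planar semigroups are due to Jacques and Short~\cite{JS}. The proof of Theorem~\ref{thm1.2} is short. It adapts to semigroups the classical argument that a discrete group whose orbit enters every horoball is cocompact.
\end{remark}

\begin{remark}\label{rem1.7}
Zariski density matters in Theorem~\ref{thm1.5}, since a cocompact lattice of $\mathrm{Sp}_{2m}(\R)$, for instance, already satisfies~\eqref{eq1.3}. Our representations deform the sum of a Fuchsian representation and a trivial one. For $d=3$ such deformations were studied by Barbot~\cite{Bar}. Zariski-dense ones with upper and lower triangular handles appear in the work of Dey, Douba and Tsouvalas~\cite{DDT} on topologically transitive subsets of flag manifolds. Groups of infinite covolume that resemble lattices in another respect, by having a full limit set, were constructed by Dey and Hurtado~\cite{DH}; those groups are infinitely generated.

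The difficulty in~\eqref{eq1.3} is that no vector may be left out. For a topological reason, every vector lies in one of the repelling hyperplanes of a deformation of this kind (compare~\cite{Dey}). But a vector in such a hyperplane can still grow at an intermediate rate. We design the surface and the deformation so that every vector has some route along which it decays.
\end{remark}

\subsection{Outline}

Section~\ref{sec2} contains the facts about semigroups that we need. In Section~\ref{sec3} we prove Theorems~\ref{thm1.2} and~\ref{thm1.3}, and show by examples that the hypotheses of the latter are needed. Section~\ref{sec4} constructs an affine action of the fundamental group of a one-holed torus. In Section~\ref{sec5} we place copies of this torus in a closed surface and prove Theorem~\ref{thm1.5}. Section~\ref{sec6} lists some remaining questions.

\section{Contraction of subspaces and closed semigroups}\label{sec2}

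\subsection{Contraction of subspaces}

We say that System~\eqref{eq1.1} \textit{contracts} a subspace $P$ if $\|A|_P\|<1$ for some $A\in\M$. We use the same word for a representation of a finitely generated group, by taking the images of a finite symmetric generating set. The following compactness argument is familiar for lines~\cite{SU,BR}.

\begin{lem}\label{lem2.1}
If System~\eqref{eq1.1} contracts every $r$-dimensional subspace, then $\inf_{A\in\M}\|A|_P\|=0$ for every such subspace $P$. The same is true of all nearby systems.
\end{lem}

\begin{proof}
The Grassmannian is compact. Hence there are finitely many words and a constant $\theta<1$ such that, on each $r$-dimensional subspace, one of the corresponding products has norm less than $\theta$. This condition is open in $(S_1,\dotsc,S_K)$. Apply it to $P$, then to the image of $P$, and so on.
\end{proof}

\subsection{Closed semigroups that are groups}

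The next lemma is a variant of the standard fact that a compact subsemigroup of a group is a group.

\begin{lem}\label{lem2.2}
Suppose that a compact set $C\subset G$ meets $\varGamma g$ for every $g\in G$. Then $\varGamma$ is a cocompact subgroup of $G$.
\end{lem}

\begin{proof}
Fix $s\in\varGamma$. Starting from $g_0=I$, choose $\gamma_n\in\varGamma$ so that $g_{n+1}=\gamma_nsg_n\in C$. Along a convergent subsequence $(g_{n_i})$ we have
\[
g_{n_{i+1}}g_{n_i}^{-1}=u_is\to I\qquad\textrm{with }u_i\in\varGamma.
\]
Since $\varGamma$ is closed, $s^{-1}\in\varGamma$. Thus $\varGamma$ is a group, and $G=\varGamma C=C^{-1}\varGamma$.
\end{proof}

\begin{lem}\label{lem2.3}
Let System~\eqref{eq1.1} be volume-preserving, and suppose that $\varGamma$ is a group.
\begin{enumerate}
\item[$(1)$] For a residual set of laws $\sigma$, every tail of the sequence $(A_n(\sigma))$ is dense in $\varGamma$.
\item[$(2)$] If the system contracts every line, it is generically fiber-chaotic.
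\end{enumerate}
\end{lem}

\begin{proof}
Let $U\subset\varGamma$ be nonempty and relatively open, and let $N\ge1$. The laws with $A_n(\sigma)\in U$ for some $n\ge N$ form an open set. This set is dense, because for each initial product $A$ the set $\M A$ is dense in $\varGamma A=\varGamma$. Intersecting over $N$ and over a countable base of sets $U$ gives~(1).

For~(2), Lemma~\ref{lem2.1} shows that every orbit $\varGamma x$ has $0$ in its closure. The vectors with bounded orbit form an invariant subspace, on which $\varGamma$ is uniformly bounded. Since $\varGamma$ contains inverses, the nonzero orbits in this subspace stay away from $0$. So the subspace is $\{0\}$, and~(2) follows from~(1).
\end{proof}

\section{Rigidity of fiber chaos}\label{sec3}

\subsection{Proofs of Theorems~\ref{thm1.2} and~\ref{thm1.3}}

A pointwise $d$-fiber-chaotic system contracts every hyperplane $P$: apply Definition~\ref{def1.1} to the origin together with a basis of $P$. Hence Theorem~\ref{thm1.2} follows from the next proposition.

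\begin{prop}\label{prop3.1}
If System~\eqref{eq1.1} contracts every hyperplane and $\|A\|\ge1$ for all $A\in\M$, then $\varGamma$ is a cocompact subgroup of $G$.
\end{prop}

\begin{proof}
Consider the compact set
\[
\mathcal D=\{X\in\R^{d\times d}\colon\|X\|=1\textrm{ and }\|BX\|\ge1/2\ \ \forall B\in\M\}.
\]
The image of a singular matrix lies in a hyperplane. By Lemma~\ref{lem2.1}, $\mathcal D$ therefore contains no singular matrix. So $C=\{|\det X|^{-1/d}X\colon X\in\mathcal D\}$ is a compact subset of $G$.

Given $g\in G$, put $\nu=\inf_{A\in\M}\|Ag\|$. Then $\nu\ge\|g^{-1}\|^{-1}>0$. Choose $A\in\M$ with $\|Ag\|\le2\nu$. For every $B\in\M$ we have $\|BAg\|\ge\nu\ge\|Ag\|/2$, so $Ag/\|Ag\|\in\mathcal D$. Thus $|\det A|^{-1/d}Ag\in C$, and Lemma~\ref{lem2.2} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.3}]
The implications $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$ are now clear. Proposition~\ref{prop3.1} gives $(4)\Rightarrow(5)$, since every matrix in $G$ has norm at least $1$.

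Assume~(5), and write $G=C\varGamma$ with $C$ compact. The differences of $d$ distinct states lie in a hyperplane, so some sequence in $G$ sends them all to $0$. There is also a linear functional that vanishes on none of them. Stretching the corresponding coordinate gives a sequence in $G$ that sends them all to infinity. Both properties survive left multiplication by elements of $C^{-1}$, so both sequences can be taken in $\varGamma$. Thus every law provided by Lemma~\ref{lem2.3}\,(1) scrambles all $d$-tuples. This proves~(1).

Finally, assume~(5) and irreducibility. The real Zariski closure $L$ of $\varGamma$ acts irreducibly, and hence is reductive. By Mostow's theorem~\cite{Mos}, it is closed under transposition after a change of basis. Its orbit through the base point of the symmetric space $G/\mathrm{O}(d)$ is then totally geodesic. If this orbit were a proper submanifold, a normal geodesic would move arbitrarily far from it, contrary to cocompactness. So the Lie algebra of $L$ contains all traceless symmetric matrices, and $L\supset\SL_d(\R)$.

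The Lie algebra of the closed group $\varGamma$ is normalized by $L$. It is therefore either $\mathfrak{sl}_d(\R)$ or $\{0\}$, which gives the two stated alternatives. Conversely, each alternative implies~(5). This completes the proof of Theorem~\ref{thm1.3}.
\end{proof}

Corollary~\ref{cor1.4} follows, because condition~(4) is open by Lemma~\ref{lem2.1} and condition~(5) is unchanged by inversion.

\subsection{Necessity of the hypotheses}\label{sec3.2}

Without preservation of area, both questions of~\cite{DHHX} have negative answers.

\begin{example}\label{ex3.2}
Let $S_1$ be an irrational rotation of $\R^2$ and let $S_2=\diag(3,1/2)$. Any vector can be rotated close to either axis, so this system is pointwise fiber-chaotic.

However, it has no fiber-chaotic law. A law that uses $S_2$ finitely often has bounded trajectories. For any other law, the ellipse $\{x\colon\|A_n(\sigma)x\|\le1\}$ does not change between the $j$-th use of $S_2$ and the next, and has area $\pi(2/3)^j$. These areas are summable. So almost every $x$ satisfies $\|A_n(\sigma)x\|>1$ for all large $n$.

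On the other hand, the inverse system is generically fiber-chaotic. Put $B=S_2^{-1}$, and let $J$ be the rotation by $\pi/2$, which is a limit of powers of $S_1^{-1}$. Since $BJB=\frac23J$, some product has norm less than $1$. Moreover, for $y=(y_1,y_2)$,
\[
\|B^iy\|\ge2^i|y_2|\quad\textrm{and}\quad\|B^jJB^iy\|\ge2^j3^{-i}|y_1|.
\]
Given $N$ and an initial word, we can thus extend the word so that every unit initial state has norm greater than $N$ at some time after $N$, and norm less than $1/N$ at another such time. Baire's theorem finishes the argument.
\end{example}

This example satisfies the hypotheses of \cite[Theorem~1.3]{DHHX}, so that theorem is false as stated. The law constructed in its proof depends on the initial state.

Next, the number $d$ in Theorem~\ref{thm1.3} cannot be replaced by $d-1$.

\begin{example}\label{ex3.3}
Let $d\ge3$, and let $R_1,\dotsc,R_{K-1}$ be a symmetric generating set of a cocompact lattice of $\SL_{d-1}(\R)$. For $t>1$, consider the volume-preserving system
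\[
S_k=\begin{pmatrix}tR_k&0\\0&t^{1-d}\end{pmatrix}\quad(k<K),\qquad
S_K=\begin{pmatrix}tI&e_1\\0&t^{1-d}\end{pmatrix}.
\]
If $t$ is close to $1$, the matrices $tR_k$ contract every hyperplane of $\R^{d-1}$, by Theorem~\ref{thm1.3} and Lemma~\ref{lem2.1}. Hence the $S_k$ contract every subspace of dimension $d-2$. Given finitely many nonzero vectors, some power of $S_K$ gives them all a nonzero component in $\R^{d-1}$. A product of the other matrices then makes them all as large as we wish. By alternating these operations, we see that the system is pointwise $(d-1)$-fiber-chaotic.

Yet it has no fiber-chaotic law. On the invariant subspace $\R^{d-1}$, every product of length $n$ has determinant $t^{(d-1)n}$, and the volume argument of Example~\ref{ex3.2} applies.
\end{example}

\section{An affine action associated with a one-holed torus}\label{sec4}

We now turn to Theorem~\ref{thm1.5}. The plan is to write a state as $(p,z)\in\R^2\oplus\R^{d-2}$. The group will move $p$ by affine maps, and will multiply $z$ by $e^{t\psi}$, where $\psi$ is a homomorphism to $\Z$ and $t>0$ is small. To contract the state, we must drive $\psi$ to $-\infty$ while keeping $\|p\|/\|z\|$ bounded. This section provides the local model.

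\subsection{The model}\label{sec4.1}

Write $[u]\in\PP=\R/\pi\Z$ for the direction of a nonzero vector $u\in\R^2$. Let $R_0$ be the rotation by $\pi/4$. For large $\lambda$, put
\[
a=-\diag(\lambda,\lambda^{-1}),\qquad b=R_0aR_0^{-1},\qquad F=\langle a,b\rangle\subset\SL_2(\R).
\]
The minus sign will be essential. The constants implied by $O(\cdot)$ and $\asymp$ are independent of $\lambda$.

The \textit{letters} $a,b,a^{-1},b^{-1}$ have expanding directions $0,\pi/4,\pi/2,3\pi/4$. So $F$ is a Schottky group whose generators have crossing axes, and the convex core $T$ of $F\backslash\HH$ is a torus with one geodesic boundary component. We recall the usual description of its limit set.

A \textit{gap} is a component of the complement of the limit set in $\PP$. The gaps form one $F$-orbit, and the stabilizer of each is generated by a conjugate of the hyperbolic element $aba^{-1}b^{-1}$. For a letter $s$, the limit points whose reduced words begin with $s$ span a closed arc $\varLambda_s$. This arc lies within $O(\lambda^{-2})$ of the expanding direction of $s$. The four arcs are separated by four gaps, in the cyclic order
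\[
\varLambda_a,\ I_1,\ \varLambda_b,\ I_2,\ \varLambda_{a^{-1}},\ I_3,\ \varLambda_{b^{-1}},\ I_4.
\]
The arc $s^{-1}\varLambda_s$ consists of the three arcs $\varLambda_{s'}$ with $s'\ne s^{-1}$ and the two gaps between them. In particular,
\begin{equation}\label{eq4.1}
aI_2=I_1,\qquad aI_3=I_4,\qquad bI_3=I_2,\qquad bI_4=I_1.
\end{equation}

Define an affine action $f\mapsto\hat f$ of the free group $F$ on $\R^2$, and a homomorphism $\varphi\colon F\to\Z$, by
\[
\hat a(p)=ap,\qquad \hat b(p)=q+b(p-q)\ \textrm{ with }q=(1,2),\qquad\varphi(a)=1,\quad\varphi(b)=2.
\]
The stabilizer of a gap $I$ fixes a unique point $c_I\in\R^2$, which we call the \textit{center} of $I$. We have $c_{fI}=\hat f(c_I)$. The \textit{cone} of $I$ is
\[
\mathcal C_I=\{c_I\}\cup\{p\ne c_I\colon[p-c_I]\in\overline I\}.
\]
Write $c_i=c_{I_i}$. Let $L_s$ be the line through the fixed point of $\hat s$ in the expanding direction of $s$. Thus
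\[
L_a\colon y=0,\qquad L_b\colon y=x+1,\qquad L_{a^{-1}}\colon x=0,\qquad L_{b^{-1}}\colon x+y=3.
\]

\begin{lem}\label{lem4.1}
Up to errors $O(\lambda^{-1})$, the centers $c_1,c_2,c_3,c_4$ are $(-1,0)$, $(0,1)$, $(0,3)$, $(3,0)$. Up to errors $O(\lambda^{-2})$,
\[
[c_4-c_1]=\pi-\frac1{2\lambda},\quad[c_2-c_1]=\frac\pi4-\frac3\lambda,\quad
[c_3-c_2]=\frac\pi2+\frac2\lambda,\quad[c_3-c_4]=\frac{3\pi}4+\frac1{3\lambda}.
\]
For large $\lambda$, these four directions lie in $I_4$, $I_1$, $I_3$ and $I_4$, respectively.
\end{lem}

\begin{proof}
Let $\delta_s$ be a signed distance to $L_s$. The equation $p'=\hat s(p)$ is equivalent to
\begin{equation}\label{eq4.2}
\delta_s(p')=-\lambda^{-1}\delta_s(p)\quad\textrm{and}\quad\delta_{s^{-1}}(p)=-\lambda^{-1}\delta_{s^{-1}}(p').
\end{equation}
By~\eqref{eq4.1}, we have $c_1=\hat a(c_2)$, $c_4=\hat a(c_3)$, $c_2=\hat b(c_3)$ and $c_1=\hat b(c_4)$. Written in the form~\eqref{eq4.2}, these are eight linear equations whose coefficients are affine in $\lambda^{-1}$. At $\lambda^{-1}=0$ they say that
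\[
c_1\in L_a\cap L_b,\quad c_2\in L_b\cap L_{a^{-1}},\quad c_3\in L_{a^{-1}}\cap L_{b^{-1}},\quad c_4\in L_{b^{-1}}\cap L_a.
\]
This limiting system is nonsingular, which proves the first assertion.

Next use the exact relations $c_4-c_1=a(c_3-c_2)$ and $c_2-c_1=b(c_3-c_4)$. With a relative error $O(\lambda^{-1})$ in each coefficient, they give
\begin{align*}
c_4-c_1&=4(1,0)-2\lambda^{-1}(0,1),& c_3-c_2&=2(0,1)-4\lambda^{-1}(1,0),\\
c_2-c_1&=(1,1)-3\lambda^{-1}(-1,1),& c_3-c_4&=3(-1,1)-\lambda^{-1}(1,1).
\end{align*}
The remaining assertions follow, since each $\varLambda_s$ lies within $O(\lambda^{-2})$ of the direction of $L_s$.
\end{proof}

Thus, for each letter $s$, the direction joining the centers of the two gaps adjacent to $\varLambda_s$ belongs to one of these two gaps. Call that gap $I(s)$. The line $L_s$ meets the other three lines in three points, one of which is the limit of $c_{I(s)}$ as $\lambda\to\infty$:
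\begin{equation}\label{eq4.3}
\begin{array}{c|c|c|c}
s&I(s)&\lim c_{I(s)}&\textrm{the other two points}\\ \hline
a&I_4&(3,0)\in L_{b^{-1}}&(0,0),\ (-1,0)\\
a^{-1}&I_3&(0,3)\in L_{b^{-1}}&(0,1),\ (0,0)\\
b&I_1&(-1,0)\in L_a&(0,1),\ (1,2)\\
b^{-1}&I_4&(3,0)\in L_a&(1,2),\ (0,3)
\end{array}
\end{equation}
In each row, the last two points lie on the same side of the first, at distance greater than $1$ from it.

\subsection{Points that lie in no cone}\label{sec4.2}

A point that lies in a cone will be able to leave the torus through the corresponding gap. The key lemma says that every other point can be handled inside the torus.

\begin{lem}\label{lem4.2}
For large $\lambda$ there is a constant $C_0$ with the following property. If $p\in\R^2$ lies in no cone $\mathcal C_I$, then there are $f_n\in F$ with $\|\hat f_n(p)\|\le C_0$ and $\varphi(f_n)\to-\infty$.
\end{lem}

\begin{proof}
Step 1). We construct a reduced word by following a change of sign. For a nonzero vector $v$ whose direction lies in the closure of a gap $I$, put
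\[
w_p(v)=\det(v,p-c_I).
\]
This number is nonzero by the hypothesis on $p$. Also $w_p(-v)=-w_p(v)$ and $w_{\hat f(p)}(fv)=w_p(v)$. Consider an arc of $\PP$ whose ends are endpoints of gaps. Call it \textit{odd for $p$} if $w_p$ has opposite signs at the two ends of a lift of the arc to the unit circle.

Over a half turn of the unit circle $w_p$ changes sign, and it does not change sign across a gap. Hence some $\varLambda_s$ is odd for $p$. In that case $s^{-1}\varLambda_s$ is odd for $\hat s^{-1}(p)$, and this point again lies in no cone. So some $\varLambda_{s'}$ with $s'\ne s^{-1}$ is odd for $\hat s^{-1}(p)$. By induction we obtain an infinite reduced word $s_1s_2\dotsm$ and points
\[
p_0=p,\qquad p_n=\hat s_n^{-1}(p_{n-1}),
\]
such that $\varLambda_{s_{n+1}}$ is odd for $p_n$.

Step 2). We locate the points $p_n$. Let $s=s_{n+1}$. Choose orthonormal coordinates $(X,Y)$ with origin $c_{I(s)}$ and $X$-axis parallel to $L_s$. By Lemma~\ref{lem4.1}, we may orient the axes so that the center of the other gap adjacent to $\varLambda_s$ has positive coordinates $X_0\asymp1$ and $Y_0\asymp\lambda^{-1}$. The directions in $\varLambda_s$ then have slopes in an interval $[\mu',\mu]$, where $\mu,\mu'=O(\lambda^{-2})$. The gap $I(s)$ contains all slopes in $(\mu,1/2]$.

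Let $(X,Y)$ be the coordinates of $p_n$. That $\varLambda_s$ is odd for $p_n$ means that
\begin{equation}\label{eq4.4}
Y-\mu X\quad\textrm{and}\quad Y-Y_0-\mu'(X-X_0)\quad\textrm{have opposite signs}.
\end{equation}
It follows that $|\delta_s(p_n)|=O(\lambda^{-1}+\lambda^{-2}\|p_n\|)$. By~\eqref{eq4.2},
\[
|\delta_s(p_{n+1})|=O(1+\lambda^{-1}\|p_n\|)\quad\textrm{and}\quad
|\delta_{s^{-1}}(p_{n+1})|=O(\lambda^{-1}+\lambda^{-1}\|p_n\|).
\]
Hence $\|p_{n+1}\|\le C+C\lambda^{-1}\|p_n\|$ for an absolute constant $C$. If $\lambda\ge2C$, then $\|p_n\|\le3C$ for all large $n$. The same estimates then show that, for all large $n$, the point $p_n$ is within $O(\lambda^{-1})$ of both $L_{s_{n+1}}$ and $L_{s_n^{-1}}$. These lines are distinct because the word is reduced. So $p_n$ is within $O(\lambda^{-1})$ of their intersection.

Step 3). We determine the word. Let $n$ be large. The first number in~\eqref{eq4.4} exceeds the second by $Y_0+O(\lambda^{-2})>0$. Therefore
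\[
0<Y-\mu X=O(\lambda^{-1}).
\]
If $X\ge1/2$, then $\mu<Y/X<1/2$, and $p_n$ lies in the cone of $I(s)$. This is impossible, so $X<1/2$. Thus $p_n$ is not near either of the last two points in the row of~\eqref{eq4.3} belonging to $s$, and $L_{s_n^{-1}}$ must pass through the first point. The table gives
\[
s_{n+1}=a^{\pm1}\ \Longrightarrow\ s_n=b,\qquad s_{n+1}=b^{\pm1}\ \Longrightarrow\ s_n=a^{-1}.
\]
So the word eventually alternates between $b$ and $a^{-1}$. Since $\varphi(ba^{-1})=1$, the elements $f_n=(s_1\dotsm s_n)^{-1}$ with $n$ large have the required properties. This completes the proof of Lemma~\ref{lem4.2}.
\end{proof}

We now fix $\lambda$ large enough for Lemmas~\ref{lem4.1} and~\ref{lem4.2}. We also move the origin of $\R^2$ to $c_2$, which only changes $C_0$. Let $\beta$ generate the stabilizer of $I_2$, and put $g=a^{-1}$. We have $\hat g(c_2)-c_2=a^{-1}(c_2-c_1)$, whose direction lies in $a^{-1}I_1=I_2$. Hence
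\begin{equation}\label{eq4.5}
\hat\beta(0)=0,\qquad\varphi(\beta)=0,\qquad\hat g(0)\ne0,\qquad[\hat g(0)]\in I_2,\qquad\varphi(g)=-1.
\end{equation}

\subsection{Leaving the torus}\label{sec4.3}

Identify $\HH$ with $\SL_2(\R)/\mathrm{SO}(2)$, with curvature $-1$, and identify its ideal boundary with $\PP$. A point $\xi=h\,\mathrm{SO}(2)$ defines a norm $\|u\|_\xi=\|h^{-1}u\|$ on $\R^2$. These norms satisfy
\[
\|hu\|_{h\xi}=\|u\|_\xi\quad\textrm{and}\quad\|u\|_{\xi'}\le e^{\mathrm{dist}(\xi,\xi')/2}\|u\|_\xi.
\]
Moving a distance $r$ along a ray towards $[u]$ multiplies the norm of $u$ by $e^{-r/2}$. The two endpoints of a geodesic are orthogonal directions for the norm at each of its points.

Let $\widetilde T\subset\HH$ be the convex hull of the limit set of $F$. Each boundary line of $\widetilde T$ faces one gap.

\begin{lem}\label{lem4.3}
There is a constant $C_1$ with the following property. Let $\xi$ lie on the boundary line facing a gap $I$, and suppose that $[p-c_{I'}]\in I'$ for a gap $I'$. If the ray from $\xi$ to $[p-c_{I'}]$ leaves $\widetilde T$ at $\xi'$, then
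\[
\|p-c_{I'}\|_{\xi'}\le\|p-c_I\|_\xi+C_1.
\]
\end{lem}

\begin{proof}
The point $\xi'$ lies on the line facing $I'$, and we may assume that $\xi'\ne\xi$. Divide the segment between them by points $\xi_0=\xi',\xi_1,\dotsc,\xi_m=\xi$ into steps of length $1$, except that the last step may be shorter. Choose gaps $J_0=I',J_1,\dotsc,J_m=I$ such that the line facing $J_i$ is within $\operatorname{diam}T$ of $\xi_i$. Since $F$ acts cocompactly on $\widetilde T$ and the boundary lines form a locally finite family, there is a constant $C$, depending only on the model, with
\[
\|c_{J_{i+1}}-c_{J_i}\|_{\xi_i}\le C.
\]
Let $\Pr$ be the projection of $\R^2$ onto the direction of $p-c_{I'}$, along the direction given by the other endpoint of the geodesic. Then $\|\Pr v\|_{\xi'}\le e^{-\mathrm{dist}(\xi_i,\xi')/2}\|v\|_{\xi_i}$ for all $v$. Moreover,
\[
p-c_{I'}=\Pr(p-c_I)+\sum_{i=0}^{m-1}\Pr(c_{J_{i+1}}-c_{J_i}).
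\]
The lemma follows with $C_1=C\sum_{i\ge0}e^{-i/2}$.
\end{proof}

\section{Fiber-chaotic surface groups}\label{sec5}

\subsection{Construction of the surface}\label{sec5.1}

Fix $N\ge2$. We shall place $N$ copies of $T$ far apart in a closed surface, using the following result.

\begin{Scott}[\cite{Sco}]
Let $M\to\varSigma'$ be a connected covering of a closed hyperbolic surface, with $\pi_1(M)$ finitely generated, and let $E\subset M$ be compact. Then the covering factors through a finite covering $\varSigma\to\varSigma'$ such that $M\to\varSigma$ is injective on $E$.
\end{Scott}

Fix a point $o$ on the boundary line of $\widetilde T$ facing $I_2$. By~\eqref{eq4.5}, there are $\varepsilon>0$, $C_2>0$ and a closed arc $\varTheta\subset I_2$, so short that its translates by powers of $\beta$ do not cover $I_2$, such that
\begin{equation}\label{eq5.1}
\|p\|_o\le\varepsilon\quad\Longrightarrow\quad0<\|\hat g(p)\|_o\le C_2\ \textrm{ and }\ [\hat g(p)]\in\varTheta.
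\end{equation}
We call the rays from $o$ to $\varTheta$ the \textit{exit rays}. Let $\ell$ be the length of $\partial T$, put $\varepsilon'=\varepsilon e^{-\ell/2}$, and choose $D_0$ with
\begin{equation}\label{eq5.2}
e^{-D_0/2}(1+C_1/\varepsilon')<1/2.
\end{equation}

Take a half-plane over a very short closed arc in $I_2\setminus\bigcup_i\beta^i\varTheta$. It embeds in the funnel of $F\backslash\HH$, at distance greater than $D_0$ from $T$. Its image misses the exit rays, because the complement of a half-plane is convex. Remove this half-plane from $F\backslash\HH$, and take $N$ copies of what remains. Also remove from $\HH$ a family of $N$ half-planes with disjoint closures in $\HH\cup\PP$, and glue the $N$ copies in their places, respecting orientations.

The result is a complete hyperbolic surface $M$ of finite topological type without cusps. It contains copies $T_1,\dotsc,T_N$ of $T$ with disjoint collars of width $D_0$. Each $T_j$ has a base point corresponding to $o$, and its exit rays meet no torus after they start.

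Choose $D_1$ so that any two points of $\bigcup_j\partial T_j$ can be joined, outside the interiors of the tori, by a path of length at most $D_1$. Then choose $D_2>\max(D_0,D_1)$ with
\begin{equation}\label{eq5.3}
C_2\,e^{(D_1-D_2)/2}\le\varepsilon.
\end{equation}
The surface $M$ covers the double of its convex core. Apply Scott's theorem to the closed $D_2$-neighborhood of $\bigcup_jT_j$. We obtain a closed orientable hyperbolic surface $\varSigma$ that contains the tori. Write $\varSigma_0$ for the complement of their interiors, which is compact and connected. The following properties hold.
\begin{enumerate}
\item[(a)] Distinct lifts of the tori to $\HH$ are at distance at least $D_0$.
\item[(b)] Any two points of $\partial\varSigma_0$ are joined in $\varSigma_0$ by a path of length at most $D_1$.
\item[(c)] Every exit ray stays in $\varSigma_0$ for a length of at least $D_2$.
\end{enumerate}

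Let $\varPi=\pi_1(\varSigma)$. We call the components of the preimage of $\varSigma_0$ in $\HH$ \textit{chambers}. Fix a chamber $Q_0$, with stabilizer $\varPi_0$. Choose $h_j\in\SL_2(\R)$, inducing the identification of $T$ with $T_j$, so that $h_j\widetilde T$ adjoins $Q_0$ along the line facing $h_jI_2$. Put $o_j=h_jo$, and let $F_j$ be the stabilizer of $h_j\widetilde T$. By van Kampen's theorem, $\varPi$ is obtained by amalgamating each $F_j$ with $\varPi_0$ along its boundary subgroup.

The Fuchsian group $\varPi$ lifts to $\SL_2(\R)$~\cite{Cul}. A homomorphism $F_j\to\{\pm1\}$ is trivial on the boundary commutator, so it extends to $\varPi$, trivially on the other factors. After changing signs in this way, we may assume that
\[
\varPi\subset\SL_2(\R)\quad\textrm{and}\quad F_j=h_jFh_j^{-1}\quad(1\le j\le N).
\]

\subsection{Steering all affine orbits}\label{sec5.2}

For $z\in\R^N$, define an affine action $\alpha_z$ of $\varPi$ on $\R^2$ by
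\[
\alpha_z(\gamma)p=\gamma p\quad(\gamma\in\varPi_0),\qquad
\alpha_z(h_jfh_j^{-1})p=h_jfh_j^{-1}p+z_jh_j\hat f(0)\quad(f\in F).
\]
These formulas agree on the boundary subgroups because $\hat\beta(0)=0$. If $z_j\ne0$, the linear map $z_jh_j$ conjugates the model action to the action of $F_j$.

\begin{prop}\label{prop5.1}
There is $R>0$ with the following property. Let $z\in\R^N\setminus\{0\}$. Let $\psi\colon\varPi\to\Z$ be a homomorphism that vanishes on $\varPi_0$ and satisfies $\psi(h_jfh_j^{-1})=\varphi(f)$ whenever $z_j\ne0$. Then for every $p\in\R^2$ there are $\gamma_n\in\varPi$ with
\begin{equation}\label{eq5.4}
\|\alpha_z(\gamma_n)p\|\le R\|z\|\quad\textrm{and}\quad\psi(\gamma_n)\to-\infty.
\end{equation}
\end{prop}

\begin{proof}
Choose $R$ so that $\|h_jv\|\le R$ for all $j$ whenever $\|v\|\le C_0$ or $\|v\|_o\le\varepsilon$. Call $p$ \textit{good} if a sequence as in~\eqref{eq5.4} exists. The set of good points is invariant under $\alpha_z(\varPi)$.

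Step 1). We show that $p$ is good if $z_j\ne0$ and $\|p\|_{o_j}\le\varepsilon|z_j|$. Put $p'=\alpha_z(h_jgh_j^{-1})p$. By~\eqref{eq5.1}, we have $\|p'\|_{o_j}\le C_2|z_j|$, and the ray from $o_j$ to $[p']$ is an exit ray. We claim that
\begin{equation}\label{eq5.5}
\|\gamma p'\|_{o_j}\le\varepsilon|z_j|\quad\textrm{for some }\gamma\in\varPi_0.
\end{equation}
If the ray stays in $Q_0$, this holds because the norm of $p'$ tends to $0$ along it and $\varPi_0$ acts cocompactly on $Q_0$. Otherwise, by~(c), the ray leaves $Q_0$ after a length of at least $D_2$. By~(b), the point where it leaves is within $D_1$ of $\gamma^{-1}o_j$ for some $\gamma\in\varPi_0$. Then~\eqref{eq5.3} gives~\eqref{eq5.5}.

We have thus returned $p$ to the same ball by an element on which $\psi$ equals $-1$. Repeating this proves that $p$ is good.

Step 2). Suppose, for a contradiction, that some $p$ is not good. For a chamber $Q=\gamma Q_0$, put $c_Q=\alpha_z(\gamma)0$. This does not depend on the choice of $\gamma$, and
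\[
\|p-c_Q\|_{\gamma o_j}=\|\alpha_z(\gamma)^{-1}p\|_{o_j}.
\]
Since $z\ne0$ and $\varSigma_0$ is compact, Step~1) gives
\begin{equation}\label{eq5.6}
\inf\{\|p-c_Q\|_\xi\colon Q\textrm{ a chamber},\ \xi\in Q\}>0.
\end{equation}
Let $m_0>0$ be the corresponding infimum over boundary points $\xi\in\partial Q$. Choose $Q$ and $\xi\in\partial Q$ with
\[
m:=\|p-c_Q\|_\xi<2m_0.
\]
After moving $p$, $Q$ and $\xi$ by an element of $\varPi$, we may assume that $Q=Q_0$, and that $\xi$ lies on the boundary of some $h_j\widetilde T$ within distance $\ell$ of $o_j$. Then $\|p\|_{o_j}\le e^{\ell/2}m$, and Step~1) implies that
\begin{equation}\label{eq5.7}
|z_j|\le m/\varepsilon'.
\end{equation}

Step 3). We find a gap through which to leave $h_j\widetilde T$. The chamber adjoining the line that faces $h_jI$ has center $z_jh_jc_I$. We claim that for one such chamber $Q'$, the direction of $u=p-c_{Q'}$ lies in the corresponding open gap $h_jI$. Note that $u\ne0$ by~\eqref{eq5.6}.

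Suppose first that $z_j\ne0$. Since $p$ is not good, Lemma~\ref{lem4.2} shows that $(z_jh_j)^{-1}p$ lies in some cone $\mathcal C_I$. So $[u]\in h_j\overline I$. If $[u]$ were an endpoint, the norm of $u$ would tend to $0$ along a boundary line of $Q'$, contrary to~\eqref{eq5.6}.

Suppose next that $z_j=0$. All the adjoining chambers then have center $0$, so $u=p$. If $[u]$ were in the limit set of $F_j$, the ray from $\xi$ to $[u]$ would stay in $h_j\widetilde T$. It would therefore stay within a bounded distance of the adjoining chambers, which again contradicts~\eqref{eq5.6}. So $[u]$ lies in a gap, and the claim is proved.

Step 4). Follow the ray from $\xi$ to $[u]$. It passes from $h_j\widetilde T$ into $Q'$ at a point $\xi'$, where
\[
\|u\|_{\xi'}\le m+C_1|z_j|.
\]
This is Lemma~\ref{lem4.3} if $z_j\ne0$, and is immediate if $z_j=0$. By~\eqref{eq5.6}, the ray must later leave $Q'$, at a point $\xi''$ on another lift of a torus. By~(a), we have $\mathrm{dist}(\xi',\xi'')\ge D_0$. Now~\eqref{eq5.7} and~\eqref{eq5.2} give
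\[
\|p-c_{Q'}\|_{\xi''}\le e^{-D_0/2}(1+C_1/\varepsilon')\,m<m/2<m_0.
\]
This contradicts the definition of $m_0$, and completes the proof of Proposition~\ref{prop5.1}.
\end{proof}

The returning ball of Step~1) plays the role of a blender in the sense of Bonatti and D\'iaz~\cite{BD}. Steps~2)--4) show that every orbit either enters such a ball or is handled by Lemma~\ref{lem4.2}.

\subsection{Proof of Theorem~\ref{thm1.5}}\label{sec5.3}

Put $k=d-2$, and use the surface of Section~\ref{sec5.1} with $N=2k$.

We first deform the model. There is a continuous family of representations of $F$ of the form
\[
f\mapsto\begin{pmatrix}e^{-kt\varphi(f)/2}f&\tau_t(f)\\0&e^{t\varphi(f)}\end{pmatrix}\quad(t\in\R),
\qquad\textrm{with }\tau_0(f)=\hat f(0)\textrm{ and }\tau_t(\beta)=0.
\]
To obtain it, begin by using the columns $\hat a(0)$ and $\hat b(0)$ for the two free generators. Since $\varphi(\beta)=0$, the image of $\beta$ is an affine map with linear part $\beta$. Its unique fixed point depends continuously on $t$, and equals $0$ at $t=0$. Now conjugate by the translation that takes this point to $0$.

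Let $e_1,\dotsc,e_k$ be the standard basis of $\R^k$, and put $e_{k+j}=e_j$. For $1\le j\le2k$, define homomorphisms $F\to\SL_d(\R)$ by
\[
U_j^{t,r}(f)=\begin{pmatrix}e^{-kt\varphi(f)/2}h_jfh_j^{-1}&r\,h_j\tau_t(f)e_j^{\TT}\\0&e^{t\varphi(f)}I_k\end{pmatrix}.
\]
Let $\varOmega=\diag(J,I_k)$, where $J$ is the rotation by $\pi/2$, and consider the automorphism $\iota(A)=\varOmega(A^{\TT})^{-1}\varOmega^{-1}$. It fixes $\diag(\gamma,I_k)$ for every $\gamma\in\SL_2(\R)$. We can therefore define a continuous family of representations $\rho_{t,r,r'}\colon\varPi\to\SL_d(\R)$ by
\[
\rho_{t,r,r'}(\gamma)=\diag(\gamma,I_k)\quad(\gamma\in\varPi_0),\qquad
\rho_{t,r,r'}(h_jfh_j^{-1})=\begin{cases}U_j^{t,r}(f),&j\le k,\\ \iota^{-1}\bigl(U_j^{t,r'}(f)\bigr),&j>k.\end{cases}
\]
For $v>0$, conjugation by $\diag(v,v,1,\dotsc,1)$ shows that
\begin{equation}\label{eq5.8}
\rho_{t,r,r'}\ \textrm{ is conjugate to }\ \rho_{t,vr,r'/v}.
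\end{equation}

\begin{lem}\label{lem5.2}
For all small $t>0$, both $\rho_{t,1,0}$ and $\iota\circ\rho_{t,0,1}$ contract every line of $\R^d$.
\end{lem}

\begin{proof}
The two representations have the same form, with the two families of tori exchanged. So it suffices to treat $\rho_t=\rho_{t,1,0}$.

Define $\psi\colon\varPi\to\Z$ to be zero on $\varPi_0$, the copy of $\varphi$ on $F_j$ for $j\le k$, and the copy of $-\varphi$ on $F_j$ for $j>k$. For $(p,z)\in\R^2\oplus\R^k$, write $(p',z')=\rho_t(\gamma)(p,z)$. Then
\[
z'=e^{t\psi(\gamma)}z\ \textrm{ for all }t,\qquad p'=\alpha_{(z,0)}(\gamma)p\ \textrm{ for }t=0.
\]

Since $\varPi$ is a cocompact lattice of $\SL_2(\R)$, there is a finite set $\varPhi_1\subset\varPi$ such that every $p$ satisfies $\|\gamma p\|\le\|p\|/4$ for some $\gamma\in\varPhi_1$. Hence there is $R'>R$ with the following property for all small $t$. Whenever $\|p\|\ge R'\|z\|$, some $\gamma\in\varPhi_1$ gives
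\[
\|p'\|\le\tfrac13\|p\|\quad\textrm{and}\quad\|z'\|\ge\tfrac23\|z\|.
\]
By iteration, every state with $z=0$ can be driven towards the origin. Every other state can be brought into the cone
\[
\mathcal K=\{(p,z)\colon\|p\|\le R'\|z\|\}.
\]

By Proposition~\ref{prop5.1}, each nonzero point of $\mathcal K$ is mapped into the interior of $\mathcal K$ by some $\rho_0(\gamma)$ with $\psi(\gamma)\le-1$. The unit vectors of $\mathcal K$ form a compact set. So finitely many such $\gamma$ suffice, and the same finite set works for $\rho_t$ when $t$ is small. For small $t>0$ we can therefore keep the state in $\mathcal K$ while multiplying $\|z\|$ by at most $e^{-t}$ at each step. The state then tends to $0$. This proves Lemma~\ref{lem5.2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.5}]
The representation $\rho_{0,0,0}(\gamma)=\diag(\gamma,I_k)$ satisfies~\eqref{eq1.2}, because $\varPi$ acts cocompactly on $\HH$. Fix $t>0$ so small that Lemma~\ref{lem5.2} applies, $\rho_{t,0,0}$ is projective Anosov, and $\tau_t(g)\ne0$.

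By Lemma~\ref{lem2.1}, both $\rho_{t,1,r^2}$ and $\iota\circ\rho_{t,r^2,1}$ contract every line when $r>0$ is small. Choose such an $r$ for which
\[
\rho=\rho_{t,r,r}
\]
is projective Anosov. By~\eqref{eq5.8}, $\rho$ is conjugate to both $\rho_{t,1,r^2}$ and $\rho_{t,r^2,1}$. Together with Lemma~\ref{lem2.1}, this proves~\eqref{eq1.3}. The same lemma and the openness of the Anosov condition give the statement about nearby representations. Generic fiber chaos follows from Lemma~\ref{lem2.3}\,(2).

It remains to prove Zariski density. Let $\mathfrak l$ be the Lie algebra of the Zariski closure of $\rho(\varPi)$. The nonelementary Fuchsian group $\varPi_0$ is Zariski dense in $\SL_2(\R)$. So $\mathfrak l$ contains $\diag(X,0)$ for every $X\in\mathfrak{sl}_2(\R)$. Conjugating these matrices by $U_j^{t,r}(g)$, for $j\le k$, gives all the matrices
\[
\begin{pmatrix}X&-re^{t}Xh_j\tau_t(g)e_j^{\TT}\\0&0\end{pmatrix},\qquad X\in\mathfrak{sl}_2(\R).
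\]
Subtract $\diag(X,0)$. Since $\tau_t(g)\ne0$, we see that $\mathfrak l$ contains the entire upper right block. Applying the same argument to $\iota\circ\rho$ with $j>k$, we see that it contains the entire lower left block. These two blocks generate $\mathfrak{sl}_d(\R)$. This completes the proof of Theorem~\ref{thm1.5}.
\end{proof}

\section{Concluding remarks}\label{sec6}

A volume-preserving linear inclusion in $\R^d$ can scramble all $d$-tuples exactly when the closure of its products is a cocompact group (Theorem~\ref{thm1.3}). For $d=2$ this classifies fiber chaos. For $d\ge3$, a Zariski-dense Anosov surface group can already scramble all pairs (Theorem~\ref{thm1.5}). We have not classified fiber chaos for $d\ge3$, and we end with two questions.

\subsection{Tuples of intermediate size}

In dimension $3$, our results show that triples force the rigid conclusion and pairs do not, even for Zariski-dense groups. In higher dimensions the cases $3\le m<d$ remain undecided.

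\begin{que}
Let $d\ge4$. What is the least $m$ such that every finitely generated, discrete, Zariski-dense subgroup of $\SL_d(\R)$ whose generators and their inverses have an $m$-fiber-chaotic law is a cocompact lattice?
\end{que}

\subsection{Free groups}

Our construction needs the surface to be closed. For instance, this is what allows every state with $z=0$ to be contracted in Lemma~\ref{lem5.2}.

\begin{que}
Can a projective Anosov representation of a finitely generated free group contract every line of $\R^d$?
\end{que}

\end{document}
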